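\documentclass{article}
\usepackage[a4paper,total={5.8in,8.6in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\II}{\mathbb I}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tol}{\mathrm{tol}}

\title{Sharp rates for primal-dual damping algorithms\\
with state-dependent preconditioners}
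\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal convergence rate of the primal-dual damping (PDD)
algorithm of Zuo, Osher and Li when its preconditioner depends on the state.
Their theorem guarantees a rate of order at most $\kappa^{-2}$ on quadratics,
where $\kappa$ is the preconditioned condition number. We first remove its
conditions on third and fourth derivatives and improve the order to
$\kappa^{-1}$. We then show that a Lipschitz preconditioner and Hessian give
the accelerated rate $1/((1+\delta)\sqrt\kappa)$, where $\delta$ measures the
initial condition. The preconditioner may change by an arbitrarily large
factor along the trajectory. For every H\"older exponent we find the joint
dependence on $\kappa$ and $\delta$, with a matching lower bound over all
constant parameters. The proof uses a Lyapunov functional built on a moving
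average of the preconditioner. With restarts, it also gives an $O(1/n^2)$ rate
for convex functions with symmetric Lipschitz preconditioners.
\end{abstract}

\section{Introduction}
Momentum and preconditioning are two basic ways to speed up gradient descent.
Momentum replaces the condition number by its square root
\cite{Polyak,Nesterov}, while preconditioning lowers the condition number
itself. A fixed preconditioner is a change of variables, so the two gains
combine. A preconditioner that follows the iterate is harder to use, because
its changes can feed energy into the oscillations created by momentum.

Zuo, Osher and Li \cite{ZOL} obtained a method with both features by applying
the primal-dual hybrid gradient scheme \cite{CP} to
$\inf_x\sup_p\la\nabla f(x),p\ra-\frac\varepsilon2\|p\|^2$. Their
primal-dual damping (PDD) algorithm reads
\begin{equation}\label{eq:pdd}
\begin{aligned}
p^{n+1}&=p^n+\sigma A\big(\nabla f(x^n)-\varepsilon p^{n+1}\big),\\
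\tilde p^{n+1}&=p^{n+1}+\omega(p^{n+1}-p^n),\\
x^{n+1}&=x^n-\tau C(x^n)\tilde p^{n+1}.
\end{aligned}
\end{equation}
Here $\tau,\sigma,A,\varepsilon>0$ and $\omega\ge0$ are scalars, and
$C=B\nabla^2f$ with $B(x)$ symmetric positive definite. Suppose that
$G:=\nabla^2f\,C$ satisfies $\mu\II\preceq G(x)\preceq L\II$, and put
$\kappa=L/\mu$.

Their main result \cite[Theorems 1.1 and 3.10]{ZOL} concerns strongly convex
$f\in\mathcal C^4$. It assumes
$C^T(\nabla^3f\,\nabla f+(\nabla^2f)^2)C\preceq L'\II$ and a bound on the
third derivative of $\|\nabla f\|^2$. It shows that
$\|p^n\|^2+\|\nabla f(x^n)\|^2$ contracts by the factor
\[
1-\frac{\mu^2}{32(\delta'+36\max\{L',1\})},
\]
where $\delta'$ depends on the initial condition. If $f$ is quadratic and $L$
is the best constant, then $L'\ge L^2$, so this rate is $O(\kappa^{-2})$.

In this paper, we find the best rate that \eqref{eq:pdd} can guarantee. We
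measure the error by
\begin{equation}\label{eq:I}
\cI_n=\frac12\|\nabla f(x^n)\|^2+\frac{\tau}{2\sigma A}\la p^n,G(x^n)p^n\ra .
\end{equation}
The weight makes $\cI_n$ invariant under a rescaling of the dual variable.

\begin{theorem}[Informal]\label{thm:informal}
Let $f\in\mathcal C^2(\RR^d)$ be strongly convex, with
$\mu\II\preceq G\preceq L\II$.
\begin{enumerate}
\item[(a)] With no further assumption, suitable constant parameters give
\[
\|p^n\|^2+\|\nabla f(x^n)\|^2\le
\big(\|p^0\|^2+\|\nabla f(x^0)\|^2\big)\Big(1-\frac{\mu}{4(L+\delta_0)}\Big)^n .
\]
Here $\delta_0\to0$ as $\nabla f(x^0)\to0$, and $\delta_0=0$ for quadratic $f$.
\item[(b)] Let $B$ and $\nabla^2f$ be H\"older continuous with exponent
$\nu\in(0,1]$ and relative constant $\Lambda$. Given $E>0$, put
$\delta=\Lambda\sqrt{E/\mu}$ and
\begin{equation}\label{eq:N}
\cN=(1+\delta)\sqrt\kappa+(\kappa\,\delta^{2\nu})^{1/(1+\nu)} .
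\end{equation}
There are constant parameters such that
$\cI_n\le24\,\cI_0\,e^{-c_\nu n/\cN}$ whenever $\cI_0\le E$. The constant
$c_\nu>0$ depends only on $\nu$.
\item[(c)] For all $\kappa\ge4$, $\delta>0$ and $\nu\in(0,1]$, no constant
parameters improve the rate in (b) by more than a factor depending only on
$\nu$.
\end{enumerate}
The precise statements are Proposition \ref{prop:rough}, Theorem
\ref{thm:main} and Theorem \ref{thm:lower}.
\end{theorem}

For Lipschitz data, $\cN=(1+2\delta)\sqrt\kappa$. For fixed $\delta$, the
optimal power of $\kappa$ is $1/(1+\nu)$, so Lipschitz continuity is exactly
what full acceleration requires on the H\"older scale. Part (b) assumes
regularity of $B$, which \cite{ZOL} does not. Without any such assumption the
order $\kappa^{-1}$ in (a) is optimal (Remark \ref{rem:rough}). With restarts,
the initial condition contributes only an additive cost (Corollary
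\ref{cor:restart}). We also treat convex functions with time-dependent
parameters, a direction raised in \cite[Section 5]{ZOL}. For symmetric $C$ we
obtain the rate $O(n^{-1-\nu})$ (Theorem \ref{thm:convex}).

When $C$ is constant and symmetric, PDD is a momentum method with
Hessian-driven damping \cite{ACFR,ChenLuo}. Accelerated rates independent of
the initial condition are known in that case \cite{Nesterov,VFL,VL}, and we do
not improve them. For varying preconditioners, Golub and Overton \cite{GO}
analyzed inexact Chebyshev iterations. Knyazev and Lashuk \cite{KL} showed that
conjugate gradients can be as slow as steepest descent. Chen, Guo and Wei
\cite{CGW} studied a different primal-dual method with variable
preconditioners. The accelerated variable metric method of \cite{BPR} assumes
summable changes of the metric. Chebyshev methods under drifting operators are
studied in \cite{PT,DNY}. Bregman methods do not accelerate in general
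\cite{DTAB}, although they do so up to a gain factor for regular kernels
\cite{HRX,HXBBM}.

One could also regard a change of the preconditioner as a relative error.
Kornilov et al.\ \cite{Kor} retain acceleration under relative gradient errors
of size $O(\kappa^{-1/2})$. Vasin and Gasnikov \cite{VG} show that errors of
any fixed size rule out the $\sqrt\kappa$ dependence for a broad class of
methods. Theorem \ref{thm:informal} keeps this dependence under variations of
any fixed size, provided that they are Lipschitz in the state. To our
knowledge, the rate \eqref{eq:N} and its lower bound are new.

Three ideas in the proofs come from earlier work. Energies with a
position--momentum cross term are standard \cite{Siegel,ChenLuo}. Averaging a
rough coefficient inside an energy is the method of Colombini, De Giorgi and
Spagnolo \cite{CDS} for wave equations. Cycles were used as obstructions for
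momentum methods in \cite{LRP}, and planar rotating cycles in \cite{GTD}.

Section \ref{sec:setting} states the assumptions. Section \ref{sec:lyap}
proves the upper bounds, and Section \ref{sec:lower} proves the lower bound.
Section \ref{sec:disc} lists the remaining questions. Three proofs are placed
in the appendices.

\section{Primal-dual damping with state-dependent preconditioners}\label{sec:setting}

\subsection{Review of the algorithm}
Write $H=\nabla^2f$, $g^n=\nabla f(x^n)$ and $v^n=\tau\tilde p^{n+1}$. The
first two lines of \eqref{eq:pdd} give
\begin{equation}\label{eq:v}
v^n=\tau(1-\omega\sigma A\varepsilon)\,p^{n+1}+\tau\omega\sigma A\,g^n,
\qquad x^{n+1}=x^n-C(x^n)v^n .
\end{equation}
For $M\succ0$, let $\la w,w'\ra_M=w^TMw'$, with norm $\|\cdot\|_M$. The
proximal step behind \eqref{eq:pdd} uses the local norm
$\|w\|_x:=\|w\|_{B(x)^{-1}}$. We also write $\|\cdot\|_x$ for the induced
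operator norm.

\subsection{Assumptions}
\begin{assumption}\label{as:1}
The function $f\in\mathcal C^2(\RR^d)$ is strongly convex, and $G=HBH$
satisfies $\mu\II\preceq G(x)\preceq L\II$ for all $x$, where $0<\mu\le L$.
\end{assumption}

This is the spectral assumption of \cite{ZOL}. We measure relative changes by
\[
\osc_f(x,y)=\|H(x)^{-1}H(y)-\II\|_x,\qquad
\osc_B(x,y)=\|B(y)B(x)^{-1}-\II\|_x .
\]
The first quantity is familiar from the affine invariant theory of Newton's
method \cite{DH}. The bound $\osc_B(x,y)\le\eta$ means
$(1-\eta)B(x)\preceq B(y)\preceq(1+\eta)B(x)$. We call $x$
\emph{$(\varrho,\eta)$-regular} if both quantities are at most $\eta$ whenever
$\|y-x\|_x\le\varrho$.

\begin{assumption}\label{as:2}
There are $\Lambda>0$ and $\nu\in(0,1]$ such that
\[
\max\{\osc_f(x,y),\osc_B(x,y)\}\le(\Lambda\|y-x\|_x)^\nu
\quad\text{whenever }\Lambda\|y-x\|_x\le1 .
\]
\end{assumption}

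The upper bounds need Assumption \ref{as:2} only for $x$ in the compact set
\[
X_E=\{x:\tfrac12\|\nabla f(x)\|^2\le3E\}.
\]
On $X_E$, the matrices $H$ and $B=H^{-1}GH^{-1}$ are bounded above and below.
The local norms are therefore uniformly equivalent to the Euclidean norm. In
particular, if $f\in\mathcal C^3$ and $B$ is locally Lipschitz, then
Assumption \ref{as:2} holds on $X_E$ with $\nu=1$ and some $\Lambda$.

\begin{example}
Let $B=\II$ and $m_f\II\preceq H\preceq L_f\II$, and let $H$ be
$\ell_f$-Lipschitz. Then $\kappa=(L_f/m_f)^2$, $\Lambda=\ell_f/m_f$ and
$\delta=\ell_f\sqrt E/m_f^2$. Thus $\delta$ is the usual
Newton--Kantorovich quantity.
\end{example}

\section{Lyapunov analysis}\label{sec:lyap}

\subsection{Arbitrary preconditioners}
We start with parameters for which the primal step has no inertia.

\begin{proposition}\label{prop:rough}
Suppose Assumption \ref{as:1} holds, and let
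$\frac12\|\nabla f(x^0)\|^2\le E$. Choose $\varrho\in(0,\infty]$ such that
$\osc_f(x,y)\le\frac1{20}$ for $x\in X_E$ and $\|y-x\|_x\le\varrho$. Set
\[
\delta_0=\frac{\sqrt{2EL}}{\varrho},\quad b=\frac1{L+\delta_0},\quad
c=\sqrt{b\mu},\quad \sigma A=c,\quad\varepsilon=\frac1c,\quad\omega=1,\quad
\tau=\frac bc .
\]
Then the inequality in Theorem \ref{thm:informal}(a) holds for every $p^0$. If
all points of $X_E$ are $(\varrho,\frac1{20})$-regular, then also
$\cI_n\le(1-b\mu/7)^n\cI_0$.
\end{proposition}

Such a $\varrho$ exists because $H$ is uniformly continuous near $X_E$. For
quadratic $f$ we may take $\varrho=\infty$.

\begin{proof}
We have $v^n=bg^n$ and $p^{n+1}=(p^n+cg^n)/2$. Suppose that
$\|g^n\|^2\le2E$, and write $G=G(x^n)$. Then $\|v^n\|_G\le\varrho$. By Lemma
\ref{lem:matrix}(a), $g^{n+1}=g^n-Gq$ with
$\|q-bg^n\|_G\le\frac b{20}\|g^n\|_G$. Since $\|Gq\|^2\le L\|q\|_G^2$ and
$bL\le1$,
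\[
\|g^{n+1}\|^2\le\|g^n\|^2-\Big(\frac{19}{10}-\frac{441}{400}\Big)b\|g^n\|_G^2
\le\|g^n\|^2-\frac34b\|g^n\|_G^2 .
\]
By induction this holds for all $n$. Adding
$\|p^{n+1}\|^2\le\frac12\|p^n\|^2+\frac12b\mu\|g^n\|^2$ proves the first claim.

In the regular case, Lemma \ref{lem:matrix}(b) gives
$G(x^{n+1})\preceq\frac65G$. Hence
\[
\frac b{c^2}\|p^{n+1}\|^2_{G(x^{n+1})}\le
\frac35\,\frac b{c^2}\|p^n\|_G^2+\frac35b\|g^n\|_G^2 .
\]
Since $\tau/(\sigma A)=b/c^2$ and $\frac34-\frac35\ge\frac17$, adding this
inequality instead proves the second claim.
\end{proof}

\subsection{Lyapunov analysis with an averaged metric}
To accelerate, we must control the energy created by changes of $G$. We
measure the dual variable in the average of the last $\lceil1/\eta\rceil$
values of $G$. If $G$ varies by a relative amount $\eta$ over this window,
then the average drifts by $O(\eta^2)$ per step. The extrapolation step
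absorbs the $O(\eta)$ gap between $G$ and its average, again at a cost
$O(\eta^2)$.

For $0<\eta\le\frac1{20}$, we choose
\begin{equation}\label{eq:par}
\begin{gathered}
a=\frac1{32L},\qquad b=\frac1{8L},\qquad
\varepsilon=36\eta^2+\frac1{8\sqrt\kappa},\qquad
\theta_*=\frac1{512\kappa\varepsilon},\\
\sigma A=1,\qquad\tau=a+b\varepsilon,\qquad\omega=b/\tau .
\end{gathered}
\end{equation}
Then $\varepsilon\le\frac14$, $a\le\tau\le2a$ and
$\theta_*\le\frac1{64\sqrt\kappa}\le\frac\varepsilon8$. By \eqref{eq:pdd} and
\eqref{eq:v},
\[
(1+\varepsilon)p^{n+1}=p^n+g^n,\qquad v^n=ap^{n+1}+bg^n .
\]
We state the estimate for one step in a form that also covers convex functions.

\begin{lemma}\label{lem:step}
Let $P,P'\succ0$, $\psi,\psi'\in\RR$, $v=ap+bg$,
$(1+\varepsilon)p'=p+g'$ and $z'=z-Pq$. Suppose that
\begin{gather}
\|q-v\|_P\le6\eta\|v\|_P,\qquad P'\preceq(1+8\eta^2)P,\label{eq:drift}\\
\psi'\le\psi+\la g',z'-z\ra-\frac1{4L}\|g'-g\|_P^2.\label{eq:coco}
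\end{gather}
For $0\le\theta\le\theta_*$, put $T=\frac a2\|p\|_P^2$ and
$V^\theta=\psi+(1+\frac\varepsilon2)T-\theta\la z,p\ra$. Define $T'$ and
$(V^\theta)'$ in the same way from the primed quantities. Then
\begin{equation}\label{eq:step}
(V^\theta)'-V^\theta\le-\frac\varepsilon2T'-\theta\la z',g'\ra
+\theta\varepsilon\la z',p'\ra .
\end{equation}
\end{lemma}

\begin{proof}
Since $P'\preceq(1+\varepsilon)P$, we have
$(1+\varepsilon)T'\le T+a\la p,g'\ra_P+\frac a2\|g'\|_P^2$. Also
\[
\la z',p'\ra-\la z,p\ra=\la z',g'\ra-\varepsilon\la z',p'\ra-\la q,p\ra_P .
\]
Put $w=q-ap$. By these relations and \eqref{eq:coco}, it suffices to show
$Q\le\frac\varepsilon2T$, where
\[
Q=-\la g',w\ra_P-\frac1{4L}\|g'-g\|_P^2+\frac a2\|g'\|_P^2
+\theta\la w,p\ra_P+\theta a\|p\|_P^2 .
\]
We use the four relations
\begin{align*}
-\la g,w\ra_P&=\tfrac1{2b}\big(\|w-bg\|_P^2-\|w\|_P^2-b^2\|g\|_P^2\big),\\
-\la g'-g,w\ra_P&\le\tfrac1{4b}\|w\|_P^2+b\|g'-g\|_P^2,\\
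\theta\la w,p\ra_P&\le\tfrac1{4b}\|w\|_P^2+b\theta^2\|p\|_P^2,\\
\tfrac a2\|g'\|_P^2&\le a\|g\|_P^2+a\|g'-g\|_P^2 .
\end{align*}
The terms in $\|w\|_P^2$ cancel. Since $w-bg=q-v$, we have
$\|w-bg\|_P^2\le72\eta^2(a^2\|p\|_P^2+b^2\|g\|_P^2)$. Using $b=4a$, we obtain
\[
Q\le\Big(a+b-\frac1{4L}\Big)\|g'-g\|_P^2+\Big(36\eta^2-\frac14\Big)b\|g\|_P^2
+2(9\eta^2+4\theta^2+\theta)T .
\]
The first two coefficients are negative. Finally,
$9\eta^2+4\theta^2+\theta\le9\eta^2+\frac1{32\sqrt\kappa}=\frac\varepsilon4$.
\end{proof}

\begin{theorem}\label{thm:avg}
Suppose Assumption \ref{as:1} holds. Let $0<\eta\le\frac1{20}$ and
$E\le L\eta^2\varrho^2$, and suppose that all points of $X_E$ are
$(\varrho,\eta)$-regular. If $\cI_0\le E$, then the parameters \eqref{eq:par}
give
\[
\cI_n\le24\,\cI_0\,e^{-n\theta_*/3},\qquad
\frac1{\theta_*}=64\big(\sqrt\kappa+288\,\kappa\eta^2\big).
\]
\end{theorem}

\begin{proof}
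Put $z^n=g^n$, $\psi_n=\frac12\|g^n\|^2$ and $G_n=G(x^n)$, with $x^n=x^0$ for
$n<0$. Let $m=\lceil1/\eta\rceil$ and
\[
P_n=\frac1m\sum_{j=0}^{m-1}G_{n-j},\quad T_n=\frac a2\|p^{n+1}\|_{P_n}^2,\quad
V_n^\theta=\psi_n+\Big(1+\frac\varepsilon2\Big)T_n-\theta\la z^n,p^{n+1}\ra .
\]
Whenever
\begin{equation}\label{eq:equiv}
\tfrac45P_n\preceq G_n\preceq\tfrac65P_n,
\end{equation}
we have $P_n\preceq2L\II$. Expanding the square in $\psi_n$ then gives
\begin{equation}\label{eq:smooth}
\|g^n\|_{P_n}^2\le4L\psi_n,\qquad
\psi_{n+1}\le\psi_n+\la g^{n+1},z^{n+1}-z^n\ra-\frac{\|g^{n+1}-g^n\|_{P_n}^2}{4L} .
\end{equation}
Since $P_0=G_0$, we have $T_0\le a\|p^0\|_{G_0}^2+\frac18\psi_0$. Hence
$\psi_0+T_0\le2\cI_0$ and $V_0^0\le3E$.

\emph{Step 1: the metric changes slowly.} We prove by induction on $N$ that
$V_N^0\le\dots\le V_0^0$ and
\begin{equation}\label{eq:window}
(1-4\eta)G_i\preceq G_j\preceq(1+4\eta)G_i
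\quad\text{for }i,j\le N,\ |i-j|\le m .
\end{equation}
The case $N=0$ is trivial. Assume the claim for $N$, and let $0\le n\le N$.
Averaging \eqref{eq:window} gives \eqref{eq:equiv}. Also $\psi_n+T_n\le3E$, so
$x^n\in X_E$, and
\[
\|x^{n+1}-x^n\|_{x^n}^2=\|v^n\|_{G_n}^2\le\frac65\big(4aT_n+8b^2L\psi_n\big)
=\frac65\,\frac{\psi_n+T_n}{8L}\le\Big(\frac34\eta\varrho\Big)^2 .
\]

Fix $i\le N$. We claim that $\|x^j-x^i\|_{x^i}\le\varrho$ for
$i\le j\le\min\{i+m,N+1\}$. If this holds for all indices $l$ with
$i\le l<j$, then Lemma \ref{lem:matrix}(b) gives
\[
\|x^j-x^i\|_{x^i}\le\sqrt{1+\eta}\sum_{l=i}^{j-1}\|x^{l+1}-x^l\|_{x^l}
\le\frac34(1+\eta)^{3/2}\varrho\le\varrho .
\]
This proves the claim. The same lemma now gives \eqref{eq:window} for $N+1$.

Averaging again, $(1-4\eta)P_N\preceq G_j\preceq(1+4\eta)P_N$ for
$N+1-m\le j\le N+1$. Therefore
\[
P_{N+1}-P_N=\frac{G_{N+1}-G_{N+1-m}}m\preceq8\eta^2P_N .
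\]
Define $q$ by $z^{N+1}=z^N-P_Nq$. By Lemma \ref{lem:matrix}(a) and
\eqref{eq:equiv},
\begin{align*}
\|q-v^N\|_{P_N}
&\le\|(G_N-P_N)v^N\|_{P_N^{-1}}+\|z^{N+1}-z^N+G_Nv^N\|_{P_N^{-1}}\\
&\le\big(4\eta+\tfrac65\eta\big)\|v^N\|_{P_N}.
\end{align*}
Thus Lemma \ref{lem:step} applies at step $N$. With $\theta=0$ it gives
$V_{N+1}^0\le V_N^0$, which completes the induction.

\emph{Step 2: decay.} At every iterate,
\begin{equation}\label{eq:growth}
\la z^n,g^n\ra\ge\psi_n,\qquad\mu\|z^n\|_{G_n^{-1}}^2\le2\psi_n .
\end{equation}
Hence $\|z^n\|_{P_n^{-1}}^2\le4\psi_n/\mu$ and
$|\la z^n,p^{n+1}\ra|\le16\sqrt{\kappa\psi_nT_n}$. Take $\theta=\theta_*$. From
$\theta\le1/(64\sqrt\kappa)$ and $\theta\varepsilon\kappa=1/512$ we get
\[
\frac78(\psi_n+T_n)\le V_n^\theta\le\frac54(\psi_n+T_n),\qquad
\theta\varepsilon|\la z^n,p^{n+1}\ra|\le\frac\theta2\psi_n+\frac\varepsilon4T_n .
\]
Now \eqref{eq:step} gives
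$V_{n+1}^\theta-V_n^\theta\le-\frac\theta2(\psi_{n+1}+T_{n+1})
\le-\frac25\theta V_{n+1}^\theta$. Since
$1+\frac25\theta\ge e^{\theta/3}$ for $\theta\le\frac1{64}$,
\begin{equation}\label{eq:decay}
\psi_n+T_n\le3\,\cI_0\,e^{-n\theta_*/3}.
\end{equation}
Finally, $p^n=(1+\varepsilon)p^{n+1}-g^n$ and $\tau\le2a$ give
$\frac\tau2\|p^n\|_{G_n}^2\le\frac{15}2T_n+\frac3{10}\psi_n$. So
$\cI_n\le8(\psi_n+T_n)$.
\end{proof}

\begin{remark}
If $B$ is merely continuous, then $\eta=\kappa^{-1/4}/20$ is admissible with
some $\varrho>0$. Theorem \ref{thm:avg} then gives a rate of order
$\kappa^{-1/2}$ for all sufficiently small $E$.
\end{remark}

\begin{theorem}[Restatement of Theorem \ref{thm:informal}(b)]\label{thm:main}
Let $E>0$. Suppose that Assumption \ref{as:1} holds, and that Assumption
\ref{as:2} holds for $x\in X_E$. Define $\cN$ by \eqref{eq:N}, with
$\delta=\Lambda\sqrt{E/\mu}$. There are constant parameters, depending only on
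$\mu,L,\Lambda,\nu,E$, such that $\cI_0\le E$ implies
\[
\cI_n\le24\,\cI_0\exp(-c_\nu n/\cN)\quad\text{for all }n\ge0 .
\]
The constant $c_\nu>0$ depends only on $\nu$.
\end{theorem}

\begin{proof}
Put $u=\Lambda\sqrt{E/L}=\delta/\sqrt\kappa$, so that
\begin{equation}\label{eq:Nu}
\cN=\sqrt\kappa+\kappa u^{2\nu/(1+\nu)}+\kappa u .
\end{equation}
Suppose first that $\eta:=u^{\nu/(1+\nu)}\le\frac1{20}$. Then
$\varrho=\sqrt{E/L}/\eta$ satisfies $(\Lambda\varrho)^\nu=\eta$, and Theorem
\ref{thm:avg} applies.

Otherwise $u\ge20^{-1-1/\nu}$. We apply Proposition \ref{prop:rough} with
$\varrho=20^{-1/\nu}/\Lambda$. In this case
$1/(b\mu)=\kappa(1+\sqrt2\cdot20^{1/\nu}u)=O_\nu(\kappa u)$.
\end{proof}

\subsection{Time-dependent parameters}
A \emph{restart} sets $p=0$ and selects new constant parameters.

\begin{corollary}\label{cor:restart}
In Theorem \ref{thm:main}, let $E=\frac12\|g^0\|^2$ and
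$0<\tol\le\|g^0\|$. With restarts, PDD reaches $\|\nabla f(x)\|\le\tol$ within
\[
O_\nu\Big(\sqrt\kappa\,\log\frac{2\|g^0\|}{\tol}+\delta\sqrt\kappa
+(\kappa\delta^{2\nu})^{1/(1+\nu)}\Big)\quad\text{iterations.}
\]
\end{corollary}

\begin{proof}
In stage $j=0,1,\dots$, apply Theorem \ref{thm:main} with $E_j=4^{-j}E$, so
that $\delta_j=2^{-j}\delta$. After $\lceil\cN_j\log(96)/c_\nu\rceil$ steps the
error is at most $E_{j+1}$. The terms of $\cN_j$ that contain $\delta_j$ form
geometric series.
\end{proof}

The experiments in \cite{ZOL} use symmetric matrices $C$. For these we need
neither strong convexity, nor symmetry of $HC$, nor a modulus of continuity
for $H$.

\begin{theorem}\label{thm:convex}
Let $f\in\mathcal C^2(\RR^d)$ be convex, with a minimizer $x^*$. Let $C(x)$ be
symmetric positive definite, with $\nabla^2f(x)\preceq LC(x)^{-1}$ for all $x$.
In this theorem, let $\|\cdot\|_x=\|\cdot\|_{C(x)^{-1}}$. Suppose that, for
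some $\nu\in(0,1]$,
\[
\|C(y)C(x)^{-1}-\II\|_x\le(\Lambda\|y-x\|_x)^\nu
\quad\text{whenever }\Lambda\|y-x\|_x\le1 .
\]
Let $f(x^0)-f(x^*)\le E_0$. Let $R\ge1/\Lambda$ satisfy $\|x-x^*\|_x\le R$ on
$\{f-f(x^*)\le3E_0\}$. With restarts from the best iterate, \eqref{eq:pdd}
reaches $f(x)-f(x^*)\le\tol$ within
\[
O_\nu\bigg((\Lambda R)^2\log\Big(2+\frac{\Lambda^2E_0}L\Big)
+(\Lambda R)^{\frac{2\nu}{1+\nu}}\Big(\frac{LR^2}{\tol}\Big)^{\frac1{1+\nu}}\bigg)
\quad\text{iterations.}
\]
\end{theorem}

The proof is in Appendix \ref{app:convex}.

\section{Lower bounds}\label{sec:lower}

\begin{theorem}[Restatement of Theorem \ref{thm:informal}(c)]\label{thm:lower}
Fix $\mu,L,\Lambda,\nu,E$ with $\kappa\ge4$, and fix any parameters in
\eqref{eq:pdd}. Let $\theta\in(0,1)$. Suppose that
\begin{equation}\label{eq:hyp}
\limsup_{n\to\infty}\cI_n^{1/n}\le(1-\theta)^2
\end{equation}
for all pairs $(f,B)$ on $\RR^2$ satisfying Assumptions \ref{as:1} and
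\ref{as:2}, and all initial points with $\cI_0\le E$. Then
$\theta\le C_*/\cN$, where $C_*$ is an absolute constant.
\end{theorem}

\subsection{Rotating orbits}
Identify $\RR^2$ with $\CC$, and set
\[
\beta=\frac1{1+\sigma A\varepsilon},\quad\alpha=\frac\omega{1+\omega},\quad
k=\tau\sigma A\beta(1+\omega),\quad K(\xi)=k\,\frac{\xi-\alpha}{\xi-\beta}.
\]
For $|\xi|=1$, the first two lines of \eqref{eq:pdd} are solved by
\begin{equation}\label{eq:rot}
g^n=\xi^ng^0,\qquad p^n=\frac{\beta\sigma A}{\xi-\beta}\,g^n,\qquad
v^n=K(\xi)g^n .
\end{equation}
In this section, we put
\[
u=\Lambda\sqrt{E/L},\qquad\eta=\min\{1,u^{\nu/(1+\nu)}\},\qquad\Gamma=u/100 .
\]

\begin{lemma}\label{lem:orbit}
Let $|\xi|=1$, $\xi\ne1$, $\lambda\in[2\mu,L/2]$, $\zeta\in\CC$ and
$\varsigma>0$ satisfy
\begin{equation}\label{eq:orbit}
1-\xi=\varsigma\re(\zeta K(\xi))+i\im(\zeta K(\xi)),\qquad
\lambda|K(\xi)|\le3|1-\xi| .
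\end{equation}
Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\varsigma=1$, $\lambda\le\eta^2L/2$ and
$|\zeta-\lambda|\le\eta\lambda/8$;
\item[(b)] $\Gamma\ge10$, $1/\Gamma\le\varsigma\le\Gamma$ and
$|\zeta-\lambda|\le\lambda/2$.
\end{enumerate}
Then some pair $(f,B)$ satisfying Assumptions \ref{as:1} and \ref{as:2} has an
orbit with $\cI_0\le E$ and $\|g^n\|=\sqrt E/2$ for all $n$. In case (a), one
can take $f(x)=\frac12\|x\|^2$.
\end{lemma}

The construction is in Appendix \ref{app:orbit}. Hypothesis \eqref{eq:hyp}
excludes all these orbits.

\subsection{Proof of Theorem \ref{thm:lower}}
Put $r=1-\beta$, $s=1-\alpha\in(0,1]$ and $D=r+\mu k$. For $\zeta\in\CC$, let
\[
\pi_\zeta(\xi)=(\xi-1)(\xi-\beta)+\zeta k(\xi-\alpha).
\]
Write its roots as $1-t_1$ and $1-t_2$. Then
\begin{equation}\label{eq:vieta}
t_1+t_2=r+\zeta k,\qquad t_1t_2=\zeta ks .
\end{equation}

\emph{Step 1: constant preconditioners.} Take $f=\frac12\|x\|^2$ and
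$B=\lambda\II$ with $\lambda\in[\mu,L]$. The iteration is linear on $\CC^2$,
with characteristic polynomial $\pi_\lambda$. By \eqref{eq:hyp}, the roots have
modulus at most $1-\theta$, so $\theta\le|t_j|\le2$. At $\lambda=L$ we get
$Lk\le4$. At $\lambda=\mu$ we get $\theta^2\le\mu ks$ and
$D/(\mu ks)=1/t_1+1/t_2\le2/\theta$. Thus
\begin{equation}\label{eq:basic}
Lk\le4,\qquad\theta\le\frac2{\sqrt\kappa},\qquad\theta\le\frac{2\mu ks}D .
\end{equation}

\emph{Step 2: varying preconditioners.} We show that
$\theta=O(1/(\eta^2\kappa))$. This is trivial if $\eta^2\kappa<4$, so assume
$\eta^2\kappa\ge4$. Let
\[
\lambda=\min\{2D/k,\ \eta^2L/2\}\ge2\mu,\qquad
\zeta=\lambda(1+i\eta'),\quad0\le\eta'\le\eta/8 .
\]
We have $\pi_\zeta(1)\ne0$. Any other root on the unit circle satisfies
$1-\xi=\zeta K(\xi)$, which Lemma \ref{lem:orbit}(a) excludes. By continuity in
$\eta'$, both roots lie in the unit disc at $\eta'=\eta/8$. There
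$\re t_j\ge0$.

Put $S=r+\lambda k\le3D$. By \eqref{eq:vieta},
\[
\eta'\lambda ks=\im(t_1t_2)\le S\max_j|t_j|
\le S\big(|r+\zeta k|+\sqrt{|\zeta|ks}\big)
\le1.01\,S\big(S+\sqrt{\lambda ks}\big).
\]
So $Y=\eta'\sqrt{\lambda ks}/S$ satisfies $Y^2\le1.01(\frac18+Y)$, and hence
$Y\le2$. This gives $\eta^2\lambda ks\le2304D^2$. By \eqref{eq:basic},
\begin{equation}\label{eq:res}
\theta\le\frac{4608\,\mu D}{\eta^2\lambda}
=\frac{4608}{\eta^2}\max\Big\{\frac{\mu k}2,\ \frac{2D}{\eta^2\kappa}\Big\}.
\end{equation}
If $\lambda=2D/k$, then \eqref{eq:res} gives $\theta\le9216/(\eta^2\kappa)$.
Otherwise $D>\eta^2Lk/4$, and \eqref{eq:basic} gives
$\theta\le8/(\eta^2\kappa)$.

For $u\le1000$, \eqref{eq:Nu} gives $\cN\le\sqrt\kappa+2000\eta^2\kappa$. The
theorem follows in this range.

\emph{Step 3: large initial conditions.} Let $u>1000$. Then $\eta=1$,
$\Gamma>10$ and $\cN\le3\kappa u$. It suffices to show
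$\theta=O(1/(\kappa\Gamma))$. From now on, let $\lambda=L/2$.

We have $k/2\le K(-1)\le2k$. So \eqref{eq:orbit} holds with $\xi=-1$,
$\zeta=\lambda$ and $\varsigma=2/(\lambda K(-1))\ge\frac12$. Lemma
\ref{lem:orbit}(b) forces $\varsigma>\Gamma$. Hence
\begin{equation}\label{eq:k}
\lambda k<4/\Gamma,\qquad\mu k<8/(\kappa\Gamma).
\end{equation}
Put $\varphi_0=5/\Gamma$. If $\alpha\ge\beta$, then $s\le D$, and
\eqref{eq:basic} gives $\theta\le2\mu k$. If $r\le\varphi_0$, then
$D\le7/\Gamma$, and we use \eqref{eq:res}. In both cases \eqref{eq:k} gives the
required bound.

It remains to treat $\alpha<\beta$ and $r>\varphi_0$. Let $\xi=e^{i\varphi}$
with $\varphi_0\le\varphi\le\pi/2$. Then
\[
(\xi-\alpha)(\bar\xi-\beta)
=1+\alpha\beta-(\alpha+\beta)\cos\varphi-i(\beta-\alpha)\sin\varphi,
\]
so $\arg K(\xi)\in(-\pi/2,0)$. Choose
$\zeta=\lambda\exp\big(-i(\frac12\arg K(\xi)+\frac\pi8)\big)$. Then
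$|\zeta-\lambda|\le\lambda/2$ and
$\zeta K(\xi)=\lambda|K(\xi)|e^{-i\vartheta}$, where
$\vartheta\in(\pi/8,3\pi/8)$ depends continuously on $\varphi$.

Suppose that $\lambda|K(\xi)|\sin\vartheta=\sin\varphi$ for some $\varphi$.
Then \eqref{eq:orbit} holds with
$\varsigma=\tan(\varphi/2)\tan\vartheta\in[1/\Gamma,3]$, which Lemma
\ref{lem:orbit}(b) excludes. At $\varphi=\pi/2$ we have
$\lambda|K(\xi)|\le\sqrt2\lambda k<1$. Therefore
$\lambda|K(\xi)|\sin\vartheta<\sin\varphi$ on the whole interval. At
$\varphi_0$ this gives
\[
\frac{ks}{2r}\le\frac{ks}{r+\varphi_0}\le|K(e^{i\varphi_0})|
\le\frac{3\varphi_0}\lambda .
\]
By \eqref{eq:basic}, $\theta\le2\mu ks/r\le120/(\kappa\Gamma)$. \qed

\begin{remark}\label{rem:rough}
Steps 1 and 2 use only $f=\frac12\|x\|^2$, which satisfies the derivative
conditions of \cite{ZOL}. Taking $\Lambda=\sqrt{L/E}$ shows that the order
$\kappa^{-1}$ in Proposition \ref{prop:rough} is optimal under Assumption
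\ref{as:1} alone. Step 3 shows that no constant parameters give one linear
rate for all initial conditions on the class of Theorem \ref{thm:lower}.
\end{remark}

\section{Discussion}\label{sec:disc}
The optimal rate of PDD with constant parameters has three regimes, given by
the three terms of \eqref{eq:Nu}. Near the minimizer it has the accelerated
order. Further away it is limited by resonance between the momentum and the
preconditioner. For large initial conditions it is limited by the variation of
the Hessian within one step.

Several questions remain. The rotating orbits start with $p^0\ne0$, and we
have not proved the lower bound for initial points with $p^0=0$. The lower
bound does not cover time-dependent parameters, so we do not claim that
Corollary \ref{cor:restart} or Theorem \ref{thm:convex} is optimal. Our
$\delta_0$ and the $\delta'$ of \cite{ZOL} are defined through different
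regularity constants, and we do not compare them for large initial conditions.
Finally, our parameters use $\mu,L,\Lambda,\nu,E$, and the numerical constants
are not optimized. An adaptive choice would be useful in practice.

\appendix
\section{Matrix lemma}
\begin{lemma}\label{lem:matrix}
Let $\eta\le\frac1{20}$ and $G=G(x)$.
\begin{enumerate}
\item[(a)] If $x'=x-C(x)v$, then $\|x'-x\|_x=\|v\|_G$. If also
$\osc_f(x,y)\le\eta$ for all $y\in[x,x']$, then
$\|\nabla f(x')-\nabla f(x)+Gv\|_{G^{-1}}\le\eta\|v\|_G$.
\item[(b)] If $\osc_f(x,y)\le\eta$ and $\osc_B(x,y)\le\eta$, then
$\|\cdot\|_x\le\sqrt{1+\eta}\,\|\cdot\|_y$ and
\[
(1-4\eta)G(x)\preceq G(y)\preceq(1+4\eta)G(x).
\]
The displayed bounds also hold with $x$ and $y$ exchanged.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\|H(x)w\|_{G^{-1}}=\|w\|_x$ and $H(x)C(x)=G$. This gives the first
claim. The second follows from
\[
\nabla f(x')-\nabla f(x)+Gv
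=H(x)\int_0^1\big(H(x)^{-1}H(x+t(x'-x))-\II\big)(x'-x)\,dt .
\]
(b) The comparison of norms follows from $B(y)\preceq(1+\eta)B(x)$. Transposing
the bound on $\osc_f$ gives
$\|(H(y)-H(x))w\|_{B(x)}\le\eta\|H(x)w\|_{B(x)}$. Since
$\|w\|_{G(y)}=\|H(y)w\|_{B(y)}$, we obtain
$(1-\eta)^3G(x)\preceq G(y)\preceq(1+\eta)^3G(x)$. For $\eta\le\frac1{20}$, the
numbers $(1\pm\eta)^3$ and their inverses lie in $[1-4\eta,1+4\eta]$.
\end{proof}

\section{Proof of Lemma \ref{lem:orbit}}\label{app:orbit}
Let $r_0=\sqrt E/2$ and $K=K(\xi)\ne0$. Define
$\chi(w)=\min\{1,|w|\}\,w/\bar w$, with $\chi(0)=0$. This map is bounded by $1$
and is $2$-Lipschitz. We define $G$ as a function of the gradient by
\[
G[g]\,w=\lambda w+(\zeta-\lambda)\frac K{\bar K}\,\chi(g/r_0)\,\bar w .
\]
A map $w\mapsto c\bar w$ is symmetric on $\RR^2$, with eigenvalues $\pm|c|$. So
the spectrum of $G[g]$ lies in $[\lambda/2,3\lambda/2]\subset[\mu,L]$. For
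$|g|=r_0$ we have $G[g](Kg)=\zeta Kg$. Once $f$ is chosen, we set
$B=H^{-1}G[\nabla f]H^{-1}$, so that $C=H^{-1}G[\nabla f]$.

Consider \eqref{eq:rot} with $g^0=r_0$. Since $|(1+\omega)\xi-\omega|\ge1$, we
have $\tau|p^0|\le|K|r_0$. Since $|\xi-\beta|\ge\beta|1-\xi|$, we have
$|p^0|\le\sigma Ar_0/|1-\xi|$. By \eqref{eq:orbit},
\[
\cI_0\le\frac{r_0^2}2\Big(1+\frac{3\lambda|K|}{2|1-\xi|}\Big)
\le\frac{11}4r_0^2\le E .
\]
It remains to check the primal update and Assumption \ref{as:2}.

\subsection{Part (a)}
Take $f=\frac12\|x\|^2$ and $x^n=g^n$. The primal update reads
$\xi=1-\zeta K$, which is \eqref{eq:orbit}. Clearly $\osc_f=0$. With
$t=\|y-x\|_x$, we have $|y-x|\le\sqrt{2\lambda}\,t\le\eta\sqrt L\,t$. Therefore
\[
\osc_B(x,y)\le\frac\eta2\min\Big\{1,\frac{|y-x|}{r_0}\Big\}
\le\eta\min\big\{1,\eta t\sqrt{L/E}\big\}
\le\eta^{1+\nu}\big(t\sqrt{L/E}\big)^\nu\le(\Lambda t)^\nu .
\]

\subsection{Part (b)}
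Write $\varsigma=(1+\Gamma)^q$ with $|q|\le1$. For $t\ge0$, define
\[
h(t)=\big(1+\Gamma(1-|t-1|)_+\big)^q,\qquad
\gamma(t)=\exp\int_0^t\frac{h(t')-1}{t'}\,dt' .
\]
Then $h(1)=\varsigma$, $\max\{h,1/h\}\le1+\Gamma t$ and $|(\log h)'|\le\Gamma$.
The radial field $g\mapsto\gamma(|g|/r_0)g$ has the symmetric Jacobian
\[
J(g)=\gamma(t)\big(\II+(h(t)-1)ee^T\big),\qquad t=|g|/r_0,\quad e=g/|g| ,
\]
with $J(0)=\II$. This matrix is Lipschitz in $g$, positive definite, and
constant for $t\ge2$. The field is thus the gradient of a smooth and strongly
convex $\mathcal C^2$ function. Let $f$ be its convex conjugate. Then $f$ is
$\mathcal C^2$ and strongly convex, and $H(x)=J(\nabla f(x))^{-1}$.

Put $x^n=\gamma(1)g^n$, so that $\nabla f(x^n)=g^n$. For $w\in\CC$ and
$|g|=r_0$, we have $J(g)(wg)=\gamma(1)(\varsigma\re w+i\im w)g$. The primal
update $x^{n+1}=x^n-J(g^n)(\zeta Kg^n)$ is therefore the equation in
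\eqref{eq:orbit}.

We now check Assumption \ref{as:2}. Differentiation gives
\[
J^{-1}dJ=(d\log\gamma)\,\II+(d\log h)\,ee^T
+\big[(h-1)\,de\,e^T+(1-1/h)\,e\,de^T\big].
\]
The bracket is off-diagonal in the basis $e,e^\perp$, and $|de|\le|dg|/|g|$.
Each of the three terms thus has norm at most $\Gamma|dg|/r_0$.

Let $\Lambda\|y-x\|_x\le1$. Since $|H(x)w|\le\sqrt L\,\|w\|_x$,
\[
\ell:=\frac{\Gamma\,|H(x)(y-x)|}{r_0}\le\frac{\Lambda\|y-x\|_x}{50}\le\frac1{50}.
\]
Along $x_t=x+t(y-x)$, put $M_t=H(x_t)H(x)^{-1}$. Then
$\frac d{dt}\nabla f(x_t)=M_tH(x)(y-x)$ and $\dot M_t=-J^{-1}\dot JM_t$. Hence
$\|\dot M_t\|\le3\ell\|M_t\|^2$ for almost every $t$, and
$\|M_t\|\le(1-3\ell t)^{-1}$. For $M=M_1$ we obtain
\[
\|M-\II\|\le4\ell,\quad\|M^{-1}-\II\|\le6\ell,\quad\|M^{-1}\|\le\tfrac32,\quad
|\nabla f(y)-\nabla f(x)|\le\ell r_0 .
\]
The last bound implies $\|G(y)-G(x)\|\le\lambda\ell$.

The quantity $\osc_f(x,y)$ is the operator norm of $M-\II$ for
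$\|\cdot\|_{G(x)^{-1}}$. It is thus at most $4\sqrt3\,\ell$. Since
$H(x)B(y)H(x)=M^{-1}G(y)M^{-T}$, we also have
\[
\osc_B(x,y)\le\frac2\lambda\|M^{-1}G(y)M^{-T}-G(x)\|
\le2\Big(6\ell\cdot\frac52\cdot\frac32+\ell\Big)=47\ell .
\]
Both quantities are at most $\Lambda\|y-x\|_x\le(\Lambda\|y-x\|_x)^\nu$. \qed

\section{Proof of Theorem \ref{thm:convex}}\label{app:convex}
Consider a stage that starts with $p^0=0$ and $f(x^0)-f(x^*)\le E\le E_0$. Set
\[
L_E=\max\{L,\,400^{1+1/\nu}\Lambda^2E\},\quad\mu=\frac E{R^2},\quad
\eta=\Big(\frac{\Lambda^2E}{L_E}\Big)^{\frac\nu{2+2\nu}},\quad
\varrho=\frac{\sqrt{E/L_E}}\eta .
\]
Then $\eta\le\frac1{20}$, $(\Lambda\varrho)^\nu=\eta$ and
$\kappa_E:=L_E/\mu\ge1$. We use \eqref{eq:par} with $L_E,\kappa_E$ in place of
$L,\kappa$. We follow the proof of Theorem \ref{thm:avg} with
\[
G=C,\quad z^n=x^n-x^*,\quad\psi_n=f(x^n)-f(x^*),\quad
X_E=\{f-f(x^*)\le3E\},
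\]
and with $\psi_0$ in place of $\cI_0$. Now $z^{n+1}-z^n=-G_nv^n$ holds exactly,
and $\|x^{n+1}-x^n\|_{x^n}=\|v^n\|_{G_n}$. This replaces Lemma
\ref{lem:matrix}(a). The conclusions of Lemma \ref{lem:matrix}(b) follow
directly from the hypothesis on $C$.

For Step 1, it remains to verify \eqref{eq:smooth} when \eqref{eq:equiv} holds
and $\psi_n\le3E$. Write $x,g,P$ for $x^n,g^n,P_n$. On the ball
$U=\{y:\|y-x\|_{P^{-1}}\le\varrho/2\}$ we have $\|y-x\|_x\le\varrho$. Hence
$\nabla^2f(y)\preceq L_EC(y)^{-1}\preceq2L_EP^{-1}$ on $U$.

If $\|g\|_P>L_E\varrho$, then moving along $-Pg$ to the boundary of $U$ lowers
$f$ by at least $L_E\varrho^2/4\ge100E$. This is impossible. So
$x-Pg/(2L_E)\in U$, and evaluating $f$ there gives $\|g\|_P^2\le4L_E\psi_n$.

The bound on the step length in Step 1 now shows that $x'=x^{n+1}\in U$. Put
$g'=\nabla f(x')$. Since $\|g-g'\|_P\le2L_E\|x-x'\|_{P^{-1}}$, the point
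$y=x-P(g-g')/(2L_E)$ also lies in $U$. Thus
\[
f(x')+\la g',y-x'\ra\le f(y)\le f(x)+\la g,y-x\ra+L_E\|y-x\|_{P^{-1}}^2 .
\]
Rearranging gives the second inequality in \eqref{eq:smooth}. So Step 1 holds,
and all iterates remain in $X_E$.

The first inequality in \eqref{eq:growth} holds by convexity. The second holds
whenever $\psi_n\ge E/2$, because $\mu R^2=E$. Thus \eqref{eq:decay} is valid
as long as $\psi_0,\dots,\psi_n\ge E/2$. It follows that some
$n\le\lceil6/\theta_*\rceil$ has $\psi_n<E/2$. We restart from the best of these
iterates, with $E/2$ in place of $E$.

Since $\Lambda R\ge1$, the length of the stage is
\[
O\big(\sqrt{\kappa_E}+\kappa_E\eta^2\big)
=O\big(\kappa_E^{1/(1+\nu)}(\Lambda R)^{2\nu/(1+\nu)}\big).
\]
There are $O_\nu(\log(2+\Lambda^2E_0/L))$ stages with $L_E>L$, and each has
length $O_\nu((\Lambda R)^2)$. In the other stages $\kappa_E=LR^2/E$. Summing
the resulting geometric series over $E=2^{-j}E_0>\tol$ proves the theorem. \qed

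\end{document}
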